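# A SHORT PROOF OF THE OPTIMALITY CONDITION FOR THE NEUMANN PROBLEM WITH A POWER NONLINEARITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quadratic optimal control problem with convex control constraints is studied for a coercive elliptic Neumann problem with the nonlinear term $|y|^\rho y$. Serovajsky proved a necessary condition of optimality for it in every dimension and for every $\rho>0$. We give a short proof of this theorem. It compares the perturbed state with one explicit function and uses one energy estimate and dominated convergence.

**Keywords:** optimal control, semilinear elliptic equation, extended derivative, adjoint state.

**AMS Subject Classification:** 49K20.

## 1. Problem statement

To differentiate a cost functional, one usually approximates the perturbed state by $y_0+\sigma z$, where $y_0$ is the unperturbed state and $z$ solves the linearized equation. If the nonlinearity grows fast, this function may lie outside the state space, so it cannot be substituted into the equation. We use instead the function

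$$y_0+\sin(\sigma z).$$

It has the same derivative at $\sigma=0$, and it differs from $y_0$ by at most one. After this change the direct estimate of the remainder works for every dimension and exponent.

Let $\Omega\subset\mathbb R^n$ be a bounded open set with smooth boundary $\Gamma$, and let $\rho>0$. Put $g(s)=|s|^\rho s$, so that $g'(s)=(\rho+1)|s|^\rho$. The system is

$$-\sum_{i,j=1}^n\frac{\partial}{\partial x_i}\Big(a_{ij}\frac{\partial y}{\partial x_j}\Big)+a_0y+g(y)=f_1+v\ \text{ in }\Omega,\qquad \frac{\partial y}{\partial\nu}=f_2\ \text{ on }\Gamma. \tag{1}$$

Here $\partial/\partial\nu$ is the conormal derivative, $f_1\in L_2(\Omega)$, $f_2\in H^{1/2}(\Gamma)$, and the control $v$ belongs to $V=L_2(\Omega)$. The coefficients are bounded and measurable, and for some $\alpha>0$ they satisfy $\sum a_{ij}\xi_i\xi_j\ge\alpha|\xi|^2$ and $a_0\ge\alpha$. The matrix $(a_{ij})$ need not be symmetric.

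Denote by $\|\cdot\|_1$ the norm of $H^1(\Omega)$. The form

$$a(y,\lambda)=\int_\Omega\Big(\sum_{i,j=1}^n a_{ij}\frac{\partial y}{\partial x_j}\frac{\partial\lambda}{\partial x_i}+a_0y\lambda\Big)dx$$

satisfies $a(y,y)\ge\alpha\|y\|_1^2$ and $|a(y,\lambda)|\le M\|y\|_1\|\lambda\|_1$ for some $M$. Let $q=\rho+2$ and $Y=H^1(\Omega)\cap L_q(\Omega)$. The state $y(v)$ is the function $y\in Y$ such that

$$a(y,\lambda)+\int_\Omega g(y)\lambda\,dx=\int_\Omega v\lambda\,dx+\langle f,\lambda\rangle\quad\forall\lambda\in Y, \tag{2}$$

where $\langle f,\lambda\rangle=\int_\Omega f_1\lambda+\int_\Gamma f_2\lambda$. It exists and is unique by the Browder–Minty theorem: a bounded, continuous, strictly monotone and coercive operator from a separable reflexive Banach space to its dual is bijective ([7], Chapter 2).

Given $\chi>0$, $y_d\in L_2(\Omega)$ and a nonempty closed convex set $U\subset V$, put

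$$I(v)=\frac\chi2\int_\Omega v^2dx+\frac12\int_\Omega[y(v)-y_d]^2dx.$$

**(P)** *Find a minimizer of $I$ on $U$.*

This is the problem of Serovajsky [8]. The second term of $I$ is misprinted there, and we have written the form that corresponds to the adjoint equation of [8]. The main result of that paper, Theorem 3.1, is the necessary condition of optimality for (P) with no restriction on $n$ and $\rho$. Other functionals are considered in [9].

Two later works are related. Casas and Wachsmuth [3] treat more general nonlinearities by proving that optimal controls are bounded. They need more integrable data and have no control constraints. Christof [4] proves differentiability of the state for a Dirichlet problem with a sublinear power. His proof and that of [8] use compactness. We compare them with ours after Theorem 3.1. No result of these papers is used below.

## 2. Linearized system

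Fix $v_0\in V$ and put $y_0=y(v_0)$ and $m=(1+|y_0|)^\rho$. Define

$$Y_0=H^1(\Omega)\cap L_2(\Omega;m\,dx),\qquad \|z\|_0^2=\|z\|_1^2+\int_\Omega mz^2dx.$$

This is the weighted Hilbert space of [8], with an equivalent norm. Since $m\in L_{q/\rho}(\Omega)$, Hölder's inequality gives the continuous embedding $Y\subset Y_0$.

If $|t-y_0(x)|\le1$, then $|t|\le1+|y_0(x)|\le3\max(1,|t|)$. Hence

$$|t|^\rho\le m(x)\le3^\rho(1+|t|^\rho)\quad\text{whenever }|t-y_0(x)|\le1. \tag{3}$$

**Lemma 2.1.** *There is $\kappa>0$ such that, for every measurable $u$ with $|u-y_0|\le1$,*

$$a(e,e)+\frac12\int_\Omega|u|^\rho e^2dx\ge\kappa\|e\|_0^2\quad\forall e\in Y_0. \tag{4}$$

*Proof.* By (3), $\|e\|_0^2\le(1+3^\rho)\big(\|e\|_1^2+\int_\Omega|u|^\rho e^2dx\big)$. Take $\kappa=\min(\alpha,\frac12)/(1+3^\rho)$. ∎

The form of the linearized system is

$$b(z,\lambda)=a(z,\lambda)+\int_\Omega g'(y_0)z\lambda\,dx.$$

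It is bounded on $Y_0$ by (3), and coercive by (4) with $u=y_0$. By the Lax–Milgram theorem, a bounded coercive bilinear form on a Hilbert space represents every continuous linear functional uniquely, in either argument ([1], Corollary 5.8). So for every $h\in V$ the linearized equation

$$b(z,\lambda)=\int_\Omega h\lambda\,dx\quad\forall\lambda\in Y_0 \tag{5}$$

has a unique solution $z\in Y_0$, which depends linearly and continuously on $h$. Likewise there is a unique $p_0\in Y_0$ with

$$b(\lambda,p_0)=\int_\Omega(y_d-y_0)\lambda\,dx\quad\forall\lambda\in Y_0. \tag{6}$$

Equation (6) is the weak form of the adjoint problem (11), (12) of [8]:

$$-\sum_{i,j=1}^n\frac{\partial}{\partial x_i}\Big(a_{ji}\frac{\partial p_0}{\partial x_j}\Big)+a_0p_0+(\rho+1)|y_0|^\rho p_0=y_d-y_0\ \text{ in }\Omega,\qquad\frac{\partial p_0}{\partial\nu^*}=0\ \text{ on }\Gamma,$$

where $\partial/\partial\nu^*$ is the conormal derivative for the transposed matrix.

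## 3. Nonlinear system

For all real $s,t$ we have

$$(g(s)-g(t))(s-t)=\tfrac12(|s|^\rho+|t|^\rho)(s-t)^2+\tfrac12(|s|^\rho-|t|^\rho)(s^2-t^2)\ge\tfrac12|t|^\rho(s-t)^2. \tag{7}$$

This identity is familiar from the theory of the $p$-Laplacian (see [6]).

**Lemma 3.1.** *Let $h\in V$, let $y_\sigma=y(v_0+\sigma h)$, and let $z$ solve* (5). *Then $(y_\sigma-y_0)/\sigma\to z$ in the norm of $Y_0$ as $\sigma\to0$.*

*Proof.* For $\sigma\ne0$ put

$$w=\frac{\sin(\sigma z)}{\sigma},\qquad u=y_0+\sin(\sigma z),\qquad e=\frac{y_\sigma-u}{\sigma},\qquad r=g'(y_0)z-\frac{g(u)-g(y_0)}{\sigma}.$$

Then $(y_\sigma-y_0)/\sigma=w+e$. The function $w$ is bounded, and by the chain rule it belongs to $H^1(\Omega)$, with $\nabla w=\cos(\sigma z)\nabla z$. Hence $w,u,e\in Y$.

At almost every point we have $w\to z$, $\nabla w\to\nabla z$ and $r\to0$ as $\sigma\to0$. The last limit holds because $\sigma\mapsto g(y_0+\sin(\sigma z))$ has the derivative $g'(y_0)z$ at zero. Moreover,

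$$|w|\le|z|,\qquad|\nabla w|\le|\nabla z|,\qquad|r|\le2(\rho+1)m|z|,$$

where the third bound follows from the mean value theorem and (3). Since $|\nabla z|^2$ and $mz^2$ are integrable, dominated convergence gives

$$\|z-w\|_0\to0,\qquad\int_\Omega\frac{r^2}{m}\,dx\to0. \tag{8}$$

It remains to show that $e\to0$. Subtract the equations (2) for $y_\sigma$ and $y_0$ with $\lambda=e$, divide by $\sigma$, and use (5):

$$a(w+e,e)+\int_\Omega\frac{g(y_\sigma)-g(y_0)}{\sigma}\,e\,dx=\int_\Omega he\,dx=a(z,e)+\int_\Omega g'(y_0)ze\,dx.$$

Equivalently,

$$a(e,e)+\int_\Omega\frac{g(y_\sigma)-g(u)}{\sigma}\,e\,dx=a(z-w,e)+\int_\Omega re\,dx.$$

By (7) the integrand on the left is at least $\frac12|u|^\rho e^2$. Applying (4) on the left and the Cauchy–Schwarz inequality on the right, we obtain

$$\kappa\|e\|_0\le M\|z-w\|_1+\Big(\int_\Omega\frac{r^2}{m}\,dx\Big)^{1/2}. \tag{9}$$

The right side tends to zero by (8). ∎

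**Theorem 3.1.** *Under the assumptions of Section 1, for every $n$ and every $\rho>0$, the functional $I$ has at each $v_0\in V$ the Gâteaux derivative $I'(v_0)=\chi v_0-p_0$, where $p_0$ solves* (6). *If $v_0$ solves Problem* (P), *then*

$$\int_\Omega(\chi v_0-p_0)(v-v_0)\,dx\ge0\quad\forall v\in U. \tag{10}$$

*Proof.* Take $\lambda=z$ in (6) and $\lambda=p_0$ in (5). This gives $\int_\Omega(y_d-y_0)z\,dx=b(z,p_0)=\int_\Omega hp_0\,dx$. By Lemma 3.1,

$$\lim_{\sigma\to0}\frac{I(v_0+\sigma h)-I(v_0)}{\sigma}=\int_\Omega[\chi v_0h+(y_0-y_d)z]\,dx=\int_\Omega(\chi v_0-p_0)h\,dx.$$

If $v_0$ is optimal and $h=v-v_0$ with $v\in U$, then $v_0+\sigma h\in U$ for $0<\sigma\le1$. The quotient is nonnegative for these $\sigma$, and (10) follows. ∎

This completes the proof of the main theorem. The next three remarks relate it to the statements of [8].

**Remark 3.1.** Lemma 3.1 contains the extended differentiability asserted in [8, Lemma 3.2]. It gives convergence in $Y_0$, whereas [8] works with convergence in $H^1(\Omega)$. The dual formula for the derivative follows too. If $\mu\in Y_0'$ and $p(\mu)\in Y_0$ solves $b(\cdot,p(\mu))=\mu$, then $\langle\mu,z\rangle=b(z,p(\mu))=\int_\Omega hp(\mu)\,dx$.

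**Remark 3.2.** A weaker notion of adjoint solution gives the same $p_0$. Suppose that $p\in H^1(\Omega)$, that $|y_0|^\rho p\in L_1(\Omega)$, and that $p$ satisfies (6) only for bounded $\lambda\in H^1(\Omega)$. Test the equation for $d=p-p_0$ with $\arctan d$. All terms are nonnegative, so $\int_\Omega a_0d\arctan d\,dx=0$ and $d=0$.

**Remark 3.3.** The function $z$ can indeed lie outside $Y$. Let $n\ge5$, $q>2n/(n-4)$, $a_{ij}=\delta_{ij}$ and $a_0=1$, and let $f_1,f_2,v_0$ vanish, so that $y_0=0$. Take $z=\zeta(x)|x-x_0|^{-n/q}$, where $\zeta\in C_c^\infty(\Omega)$ equals one near $x_0$. Then $z\in H^2(\Omega)\setminus L_q(\Omega)$, and $z$ solves (5) with $h=z-\Delta z$. So the control-state mapping is not Gâteaux differentiable from $V$ to $Y$. This is the difficulty pointed out in [8].

We now compare the proofs. In [8] a separate weighted space and adjoint equation are introduced for each $\sigma$, with a coefficient depending on the unknown state $y_\sigma$. The solutions are estimated uniformly over the unit sphere of $H^1(\Omega)'$. Their limit is identified by means of the weak continuity of the state, subsequences, the Rellich–Kondrashov theorem, and a lemma of Lions on weak and pointwise limits.

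In [4], for a sublinear power, the difference quotients are described by variational inequalities. Their weak accumulation points are identified by compactness, Fatou's lemma and dominated convergence in a weighted space. Weak convergence is then improved to strong convergence.

The proof above uses one weighted space and one linear operator with its transpose. The only limits computed are those in (8). They concern explicit functions of $y_0$ and $z$ and do not involve $y_\sigma$. For this reason no weak convergence, subsequence, compact or Sobolev embedding, or preliminary bound or continuity result for the state is needed.

The general devices are classical. Bounding an error by the residual of a comparison function, as in (9), is the scheme of the lemmas of Céa and Strang (see [5]). Replacing a Sobolev function by a bounded one is usual for strongly nonlinear equations (see, for example, [2]). The simplification comes from cutting $z$ off at the height $1/|\sigma|$, which is what the sine does. At this height the cut function still tends to $z$, while by (3) the single weight $m$ controls both the coercivity and the residual.

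## 4. Other problems

The nonlinearity, the control and the observation may each be moved to the boundary. Let each of the sets $S,S_1,S_2$ be either $\Omega$ with Lebesgue measure or $\Gamma$ with surface measure. On $\Gamma$, functions from $H^1(\Omega)$ are understood as traces. Put $Y=\{y\in H^1(\Omega):y|_S\in L_q(S)\}$ and $V=L_2(S_1)$. By the Browder–Minty theorem there is a unique state $y(v)\in Y$ satisfying

$$a(y,\lambda)+\int_Sg(y)\lambda=\int_{S_1}v\lambda+\langle f,\lambda\rangle\quad\forall\lambda\in Y.$$

For $y_d\in L_2(S_2)$ put

$$I(v)=\frac\chi2\int_{S_1}v^2+\frac12\int_{S_2}[y(v)-y_d]^2.$$

With $y_0=y(v_0)$ and $m$ as before, let $Y_0$ consist of those $z\in H^1(\Omega)$ for which $\|z\|_0^2=\|z\|_1^2+\int_Smz^2$ is finite.

**Theorem 4.1.** *For every $v_0\in V$ there is a unique $p_0\in Y_0$ such that*

$$a(\lambda,p_0)+\int_Sg'(y_0)\lambda p_0=\int_{S_2}(y_d-y_0)\lambda\quad\forall\lambda\in Y_0.$$

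*The functional $I$ has the Gâteaux derivative $I'(v_0)=\chi v_0-p_0|_{S_1}$. If $v_0$ minimizes $I$ on a convex set $U\subset V$, then*

$$\int_{S_1}(\chi v_0-p_0)(v-v_0)\ge0\quad\forall v\in U.$$

*Proof.* We use two standard properties of traces. First, $\int_\Gamma e^2\le C\|e\|_1^2$ for some $C\ge1$. Second, the trace of $\sin(\sigma z)$ is $\sin(\sigma z|_\Gamma)$.

By the first property, $Y_0$ is complete, and the restrictions from $Y_0$ to $L_2(S_1)$ and $L_2(S_2)$ are continuous. It also gives Lemma 2.1 with the integral over $S$ and $\kappa=\min(\alpha,\frac12)/(1+3^\rho C)$. By the second property, the pointwise bounds and limits for $w,u,r$ in Lemma 3.1 hold on $\Gamma$ as well as in $\Omega$.

Sections 2 and 3 now apply line by line. The integrals containing $g$, $g'$, $m$ or $r$ are taken over $S$, those containing $h$ over $S_1$, and those containing $y_d$ over $S_2$. ∎

The cases in which only $S_1$, only $S$, or only $S_2$ equals $\Gamma$ are Theorems 4.1, 4.2 and 4.3 of [8], respectively.

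## 5. Conclusions

The optimality conditions of [8] follow from the expansion

$$y(v_0+\sigma h)=y_0+\sin(\sigma z)+o(\sigma)\quad\text{in }Y_0.$$

Its proof does not depend on whether $H^1(\Omega)$ is embedded in $L_q(\Omega)$. The weakly and strongly nonlinear cases of [8] therefore need no separate treatment, and the same estimate covers boundary controls, observations and nonlinearities. The power form of $g$ enters the estimate through (3) and (7), and we make no claim here for arbitrary monotone nonlinearities.
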